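# Approximations in Probabilistic Programs without Uniform Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order probabilistic language of Sharma and Roy, whose construct $\mathbf{stat}$ samples from the limit of a Markov chain and may be nested. Sharma and Roy bounded the error of replacing each chain by a finite run when all chains are uniformly ergodic, and asked whether this assumption can be relaxed. We remove it. In every program whose $\mathbf{stat}$ terms do not fail, each chain $i$ has a rate $r_i(n)\to0$ defined by the exact semantics alone. Running chain $i$ for $N_i$ steps gives total variation error at most $\sum_i r_i(N_i)\prod_j N_j$, where $j$ ranges over the chains whose kernels contain $i$. The product is necessary even under geometric ergodicity. For arbitrary rates and depth, we then show that finite unrolling is asymptotically minimax optimal, including the leading constant, among all implementations that access the innermost term by sampling. Without rate information, depth $d$ requires $d$ iterated limits. Finally, we show that $d$ nested $\mathbf{norm}$ terms whose normalized weights have bounded variance cost $\Theta(\varepsilon^{-(2^d-1)})$ samples to implement with error $\varepsilon$.

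## 1 Introduction

A probabilistic program describes a distribution by composing random choices with operations such as conditioning. The semantics of Staton et al. [14] treats these operations as exact. An implementation usually replaces them with Markov chains that are stopped after finitely many steps, and so samples from a different distribution.

The difference is hardest to control when inference is nested. Each step of an outer chain then calls an inner chain that has not converged. The outer chain runs with the wrong kernel, and its convergence guarantees may no longer apply.

Sharma and Roy [12] made this problem precise with a construct $\mathbf{stat}$ for the limit of a Markov chain. Their main quantitative theorem assumes that every chain $i$ is uniformly ergodic with rate $\rho_i$. It shows that unrolling chain $i$ for $N_i$ steps gives error at most $\sum_i C_i'\rho_i^{N_i}$. The assumption excludes many common samplers on unbounded spaces. It also excludes the chains produced by their own compiler for conditioning when the likelihood is essentially unbounded. They left its relaxation open, and asked in particular whether geometric ergodicity gives the same guarantee [13].

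### 1.1 Contributions

We answer both questions and determine the best accuracy that a given amount of sampling can achieve.

In Section 5, we prove an error bound for every program whose $\mathbf{stat}$ terms do not fail (Theorem 5.2). It contains the bound of [12] as a special case. For geometrically ergodic chains it adds a polynomial factor to that bound, and one fixed program shows that the factor is needed.

In Section 6, we compute the minimax error for $d$ nested chains with arbitrary prescribed rates, up to a factor $1+o(1)$, and show that unrolling attains it (Theorem 6.1). For rates $n^{-\alpha_1},\dots,n^{-\alpha_d}$, error $\varepsilon$ costs $\Theta(\varepsilon^{-\kappa})$ samples, where

$$\kappa=\prod_{i=1}^d\Big(1+\frac1{\alpha_i}\Big)-1.\tag{1}$$

We also show that no computable compiler converges on all non-failing programs of depth two.

In Section 7, we treat nested conditioning with unbounded likelihoods. Under moment conditions, the Metropolis–Hastings compiler of [12] achieves the exponent (1), and no implementation does better.

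## 2 Related Work

Atkinson et al. [3] proposed approximating the fixpoint of a kernel by iteration, and Sharma and Roy [12] analyzed this scheme under nesting. We use the language and the transformation of [12] and, like them, argue by induction on terms. We know of no later bound for this language that dispenses with uniform ergodicity.

Mitrophanov [8] gives perturbation bounds for a single uniformly ergodic chain. Roberts et al. [10] show that small perturbations can destroy geometric ergodicity, a phenomenon that underlies Proposition 5.7. Ferré et al. [6] and Rudolf and Schweizer [11] obtain bounds for geometrically ergodic chains by also controlling the perturbed chain, through a drift inequality or a weighted norm. We assume nothing about perturbed chains. The telescoping inequalities in Lemma 5.3 are standard, and Amico et al. [2, Appendix G] recently used such inequalities to compile sequential stochastic programs.

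Rainforth [9] proves convergence of nested importance sampling and leaves MCMC for the inner queries to future work. Syed and Wang [15] show that, under regularity conditions, nested *expectations* can be estimated with a cost exponent that does not grow with the depth. Our lower bounds rule this out for nested sampling in total variation.

Block and Polyanskiy [4] determine the cost of approximate rejection sampling under a divergence bound. Deligiannidis et al. [5] prove polynomial rates for independent Metropolis–Hastings under moment conditions. These works cover the depth-one case of Section 7, and Lemma 7.2 is a version of the latter result.

Ackerman et al. [1] show that conditioning can be noncomputable, and Kaminski and Katoen [7] locate problems about probabilistic programs in the arithmetical hierarchy. Theorem 6.4 applies the classical correspondence between limits and quantifiers to nesting depth.

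## 3 Measure-theoretic preliminaries

All spaces are standard Borel, and $\mathbb N$ contains $0$. For probability measures, we write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The supremum may be taken over a countable generating algebra, so the distance between two probability kernels is a measurable function of their argument. Kernels do not increase this distance. The identity $\mu K-\mu'K'=\mu(K-K')+(\mu-\mu')K'$ therefore gives

$$\|\mu K-\mu'K'\|\le\|\mu-\mu'\|+\int\|K(x,\cdot)-K'(x,\cdot)\|\,\mu(dx).\tag{2}$$

### 3.1 Markov chain theory

If $\|\mu K^n-\pi\|\to0$, then $\pi K=\pi$, and the distance is nonincreasing in $n$. We call $K$ *geometrically ergodic* if

$$\|K^n(x,\cdot)-\pi\|\le V(x)\rho^n\quad\text{for all }x,n,$$

for some finite function $V$ and $\rho\in(0,1)$. It is *uniformly ergodic* if $V$ can be a constant $C$. In that case

$$\|\nu K^n-\nu'K^n\|\le2C\rho^n\|\nu-\nu'\|,\tag{3}$$

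because $\nu-\nu'$ is $\|\nu-\nu'\|$ times a difference of probability measures.

## 4 Language Syntax and Semantics

We recall the language $\mathcal L_{\mathbf{norm}}$ of [12]. Types are built from $\mathbb R$ and $\mathbf 1$ by products, countable sums and spaces of probability measures. Deterministic terms $a$ denote measurable functions, and every measurable function is available as a primitive. Purely probabilistic terms $t$ and probabilistic terms $v$ are

$$\begin{aligned}
t::={}&\mathbf{sample}(a)\mid\mathbf{return}(a)\mid\mathbf{let}\ x=t_0\ \mathbf{in}\ t_1\mid\mathbf{case}\ a\ \mathbf{of}\ \{(l,x)\Rightarrow t_l\}_l\\
&\mid\mathbf{stat}(t_0,\lambda x.t_1)\mid\mathbf{norm}(v),\\
v::={}&t\mid\mathbf{score}(a)\mid\mathbf{let}\ x=v_0\ \mathbf{in}\ v_1\mid\mathbf{case}\ a\ \mathbf{of}\ \{(l,x)\Rightarrow v_l\}_l.
\end{aligned}$$

A *program* is a closed purely probabilistic term. The language $\mathcal L_{\mathbf{stat}}$ omits $\mathbf{norm}$ and $\mathbf{score}$.

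In an environment $\gamma$, a term denotes a measure $[\![v]\!]_\gamma$, which is a probability measure if the term is purely probabilistic. Here $\mathbf{sample}$ draws from its argument, $\mathbf{return}$ gives a point mass, $\mathbf{case}$ selects a branch, and

$$[\![\mathbf{let}\ x=v_0\ \mathbf{in}\ v_1]\!]_\gamma=\int[\![v_1]\!]_{\gamma,x}\,[\![v_0]\!]_\gamma(dx).$$

The term $\mathbf{score}(a)$ has mass $|[\![a]\!]_\gamma|$. The term $\mathbf{norm}(v)$ divides $[\![v]\!]_\gamma$ by its total mass, and *fails* if that mass is $0$ or $\infty$.

For $\mathbf{stat}(t_0,\lambda x.t_1)$, put $\mu_\gamma=[\![t_0]\!]_\gamma$ and $K_\gamma(x,\cdot)=[\![t_1]\!]_{\gamma,x}$. If $K_\gamma^n(x,\cdot)$ converges in total variation to the same $\pi_\gamma$ for $\mu_\gamma$-almost every $x$, the term denotes $\pi_\gamma$. Otherwise it fails. Failure is represented by the second summand of a type $\mathbb A+\mathbf 1$. Our terms never fail, so we suppress the injection into the first summand.

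## 5 Approximate compilation of probabilistic programs

### 5.1 Approximate implementation for stat terms

Fix a program $P$ of $\mathcal L_{\mathbf{stat}}$. Let $I$ be its countable set of $\mathbf{stat}$ occurrences. Occurrence $i$ is $\mathbf{stat}(t_{0i},\lambda x.t_{1i})$, with associated $\mu_{i,\gamma}$, $K_{i,\gamma}$ and $\pi_{i,\gamma}$. Let $A(i)$ be the finite set of occurrences $j$ such that $t_{1j}$ contains $i$. The *depth* of $P$ is $1+\sup_i|A(i)|$.

For $N\in\mathbb N^I$ and a subterm $t$, the *unrolling* $t^N$ replaces each occurrence $i$ by a draw from $t_{0i}^N$ followed by $N_i$ applications of $\lambda x.t_{1i}^N$. This is the transformation of [12]. Our only assumption is the following.

**Assumption 1.** No $\mathbf{stat}$ occurrence of $P$ fails in any environment.

By dominated convergence, it implies that for all $i$ and $\gamma$,

$$\eta_i(\gamma,n):=\|\mu_{i,\gamma}K_{i,\gamma}^n-\pi_{i,\gamma}\|\downarrow0\qquad(n\to\infty).$$

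This convergence need not be uniform in $\gamma$, and $\gamma$ includes the states of the enclosing chains. We therefore average over the environments that the exact program produces.

Let $t$ be a subterm containing $i$, and let $A_t(i)$ be the part of $A(i)$ that lies in $t$. For $k\in\mathbb N^{A_t(i)}$, we define a sub-probability kernel $\Lambda^t_{i,k}$ from environments of $t$ to environments of $i$. It describes the call to $i$ made after each enclosing chain $j$ has taken $k_j$ exact steps.

- If $t$ is the occurrence $i$, then $\Lambda^t_i(\gamma)=\delta_\gamma$.
- If $i$ lies in the first argument $t_0$ of a $\mathbf{let}$ or $\mathbf{stat}$ term $t$, then $\Lambda^t_{i,k}=\Lambda^{t_0}_{i,k}$.
- If $t$ is $\mathbf{let}\ x=t_0\ \mathbf{in}\ t_1$ and $i$ lies in $t_1$, then $\Lambda^t_{i,k}(\gamma)=\int\Lambda^{t_1}_{i,k}(\gamma,x)\,[\![t_0]\!]_\gamma(dx)$.
- If $i$ lies in branch $t_l$ of a $\mathbf{case}$ term $t$ on $a$, then $\Lambda^t_{i,k}(\gamma)=\Lambda^{t_l}_{i,k}(\gamma,x)$ when $[\![a]\!]_\gamma=(l,x)$. It is zero when another branch is selected.
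- If $t$ is the occurrence $j$ and $i$ lies in $t_{1j}$, then $\Lambda^t_{i,(k_j,k)}(\gamma)=\int\Lambda^{t_{1j}}_{i,k}(\gamma,x)\,(\mu_{j,\gamma}K_{j,\gamma}^{k_j})(dx)$.

**Definition 5.1 (Rate).** The *rate* of occurrence $i$ in $P$ is

$$r_i(n)=\sup_{k\in\mathbb N^{A(i)}}\int\eta_i(\gamma,n)\,\Lambda^P_{i,k}(d\gamma).$$

No approximate kernel enters this definition. We always have $r_i(n)\le\sup_\gamma\eta_i(\gamma,n)$.

### 5.2 Quantitative error bounds

**Theorem 5.2 (Error bound without uniform ergodicity).** *Let $P$ satisfy Assumption 1.*

1. *For every $i\in I$, $r_i(n)\downarrow0$ as $n\to\infty$.*
2. *For every $N\in\mathbb N^I$,*
$$\big\|[\![P]\!]-[\![P^N]\!]\big\|\le\sum_{i\in I}r_i(N_i)\prod_{j\in A(i)}N_j.\tag{4}$$
3. *Let $U\subseteq I$ contain, along with each $j\in U$, all occurrences in $t_{1j}$. Suppose that for $j\in U$ the kernels $K_{j,\gamma}$ are uniformly ergodic with constants $C_j,\rho_j$ independent of $\gamma$. Then (4) remains true if, for all $j\in U$, we replace $r_j(N_j)$ by $C_j\rho_j^{N_j}$ and the factor $N_j$ by $2C_j/(1-\rho_j)$.*

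The choice $U=I$ recovers the theorem of [12]. The proof uses two lemmas. The first compares an exact chain with an arbitrary perturbation of it.

**Lemma 5.3.** *Let $\mu,\mu'$ be probability measures and $K,K'$ transition kernels, and put $\Delta(x)=\|K(x,\cdot)-K'(x,\cdot)\|$. Then*

$$\|\mu K^n-\mu'K'^n\|\le\|\mu-\mu'\|+\sum_{k<n}\int\Delta\,d(\mu K^k).\tag{5}$$

*If $K$ is uniformly ergodic with constants $C,\rho$ and limit $\pi$, then*

$$\|\pi-\mu'K'^n\|\le C\rho^n+\frac{2C}{1-\rho}\sup_x\Delta(x).\tag{6}$$

*Proof.* Inequality (5) follows from (2) by induction on $n$. For (6), write

$$\mu'K'^n-\mu'K^n=\sum_{k<n}\mu'K'^k(K'-K)K^{n-1-k}.$$

Apply (3) to each summand, and use $\|\mu'K^n-\pi\|\le C\rho^n$. ∎

The second lemma says that dominated convergence holds uniformly over all calls to an occurrence.

**Lemma 5.4.** *Let $f_n$ be measurable $[0,1]$-valued functions on the environments of $i$ that tend to zero pointwise. For every subterm $t$ containing $i$ and every $\gamma$,*

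$$F_n^t(\gamma):=\sup_k\int f_n\,d\Lambda^t_{i,k}(\gamma)\longrightarrow0.$$

*Proof.* Each $F_n^t$ is measurable and takes values in $[0,1]$. We use induction along the definition of $\Lambda$. The first, second and fourth clauses are immediate. In the third,

$$F_n^t(\gamma)\le\int F_n^{t_1}(\gamma,x)\,[\![t_0]\!]_\gamma(dx),$$

which tends to zero by dominated convergence.

In the fifth, fix $\gamma$, put $g_n=F_n^{t_{1j}}(\gamma,\cdot)$, and drop the subscripts $j,\gamma$. For $l\ge m$ we have $\|\mu K^l-\pi\|\le\eta_j(\gamma,m)$. Hence, for every $m\ge1$,

$$F_n^t(\gamma)\le\max\Big\{\max_{l<m}\int g_n\,d(\mu K^l),\ \int g_n\,d\pi+\eta_j(\gamma,m)\Big\}.$$

The finitely many integrals tend to zero by dominated convergence. Thus $\limsup_nF_n^t(\gamma)\le\eta_j(\gamma,m)$, and we let $m\to\infty$. ∎

*Proof of Theorem 5.2.* Part 1 is Lemma 5.4 with $f_n=\eta_i(\cdot,n)$, together with the monotonicity of $\eta_i$. Part 2 is part 3 with $U=\varnothing$.

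For part 3, put $h_j=2C_j/(1-\rho_j)$ for $j\in U$, and $h_j=N_j$ otherwise. For a subterm $t$, let $\Delta_t(\gamma)=\|[\![t]\!]_\gamma-[\![t^N]\!]_\gamma\|$ and

$$D_t(\gamma)=\sum_{\substack{i\text{ in }t\\ i\notin U}}\ \sum_{k<N}\int\eta_i(\cdot,N_i)\,d\Lambda^t_{i,k}(\gamma)+\sum_{\substack{i\text{ in }t\\ i\in U}}C_i\rho_i^{N_i}\prod_{j\in A_t(i)}h_j.$$

Here $k<N$ means that $k_j<N_j$ for all $j\in A_t(i)$. We show by induction on $t$ that $\Delta_t\le D_t$.

- *Sample and return terms.* Here $\Delta_t=0$.
- *Let terms.* By (2) and the inductive hypothesis,
$$\Delta_t(\gamma)\le D_{t_0}(\gamma)+\int D_{t_1}(\gamma,x)\,[\![t_0]\!]_\gamma(dx)=D_t(\gamma).$$
- *Case terms.* If $[\![a]\!]_\gamma=(l,x)$, then $\Delta_t(\gamma)\le D_{t_l}(\gamma,x)\le D_t(\gamma)$.
- *An occurrence $j\notin U$.* By the triangle inequality and (5),
$$\Delta_t(\gamma)\le\eta_j(\gamma,N_j)+D_{t_{0j}}(\gamma)+\sum_{l<N_j}\int D_{t_{1j}}(\gamma,x)\,(\mu_{j,\gamma}K_{j,\gamma}^l)(dx)=D_t(\gamma).$$
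- *An occurrence $j\in U$.* All occurrences in $t_{1j}$ belong to $U$, so $D_{t_{1j}}$ is constant. By (6), $\Delta_t\le C_j\rho_j^{N_j}+h_jD_{t_{1j}}\le D_t$.

Finally, take $t=P$. If $i\notin U$, then $A(i)$ is disjoint from $U$. The sum over $k$ then has $\prod_{j\in A(i)}h_j$ terms, each at most $r_i(N_i)$. ∎

**Corollary 5.5.** *Every program satisfying Assumption 1 is a total variation limit of its unrollings. If $I$ is finite, $P$ has depth $d$, and $N_i=n_{|A(i)|+1}$, then*

$$\lim_{n_1\to\infty}\limsup_{n_2\to\infty}\cdots\limsup_{n_d\to\infty}\big\|[\![P]\!]-[\![P^N]\!]\big\|=0.$$

*Proof.* Take positive $\varepsilon_i$ with sum at most $\varepsilon$. Choose the $N_i$ in order of increasing $|A(i)|$, making the $i$th term of (4) at most $\varepsilon_i$. For the second claim, the limit in $n_l$ removes the terms of (4) with $|A(i)|=l-1$. ∎

### 5.3 Geometric ergodicity

**Corollary 5.6.** *Suppose that $\|K_{i,\gamma}^n(x,\cdot)-\pi_{i,\gamma}\|\le V_i(\gamma,x)\rho_i^n$ for all $i,\gamma,x,n$, with $V_i$ finite and measurable, and that*

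$$C_i:=\sup_k\iint V_i(\gamma,x)\,\mu_{i,\gamma}(dx)\,\Lambda^P_{i,k}(d\gamma)<\infty.$$

*Then $\|[\![P]\!]-[\![P^N]\!]\|\le\sum_iC_i\rho_i^{N_i}\prod_{j\in A(i)}N_j$.*

*Proof.* Integrating the hypothesis gives $r_i(n)\le C_i\rho_i^n$. ∎

The same proof applies to subgeometric rates. The constant $C_i$ is finite whenever $\int V_i\,d\mu_{i,\gamma}$ is bounded in $\gamma$. Unbounded dependence on an enclosing chain can be handled by a drift inequality $KW\le\lambda W+b$ with $\lambda<1$ for its *exact* kernel, which gives $\sup_k\mu K^kW\le\mu W+b/(1-\lambda)$.

The product costs only logarithmically many extra steps. Given $N_i\ge1$, the lengths

$$N_i'=N_i+\Big\lceil\sum_{j\in A(i)}\frac{\log N_j'}{\log(1/\rho_i)}\Big\rceil$$

give error at most $\sum_iC_i\rho_i^{N_i}$. Without extra steps, the guarantee of [12] fails.

**Proposition 5.7.** *For all $d\ge1$ and $\rho_1,\dots,\rho_d\in(0,1)$, there is a program $P$ of depth $d$ satisfying Corollary 5.6 with $C_i=1$ such that, for all $N_1,\dots,N_d\ge1$,*

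$$\big\|[\![P]\!]-[\![P^N]\!]\big\|\ge(1-e^{-1})\min\Big\{1,\ \max_i\rho_i^{N_i}\prod_{j<i}N_j\Big\}.$$

*Proof.* Let $G_{d+1}=\mathbf{return}(0)$. For $i\le d$, consider the chain on $\mathbb R^2$ that starts at $(d,0)$. From $(u,x)$, it draws $y$ from $G_{i+1}$ and $b$ from $\mathrm{Bern}(\rho_i)$, and moves to

$$\big(bu/\rho_i,\ \max\{x-1,y,0\}\big).$$

Let $G_i$ apply $\mathbf{stat}$ to this chain and return $\max\{u,x\}$. Put $P=G_1$.

If $G_{i+1}$ returns $0$ almost surely, then the distance from $\delta_{(0,0)}$ after $n$ steps from $(u,x)$ is at most $\rho_i^{\,n-\max\{x,0\}}$. By downward induction, every $G_i$ returns $0$, and Corollary 5.6 applies with $V_i=\rho_i^{-\max\{x,0\}}$ and $C_i=1$.

Now consider $P^N$. Fix $i$ and put $L=\rho_i^{-N_i}$. Each run of chain $i$ ends with $u=dL$ with probability $1/L$, independently of the other runs. Consider the runs made within the last $\min\{N_j,\lceil L\rceil\}$ iterations of every enclosing chain $j$. There are $m\ge\min\{L,\prod_{j<i}N_j\}$ of them.

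If one of these runs ends with $u=dL$, each enclosing chain reduces the returned value by less than $L$. The final output is then positive. This happens with probability at least $1-e^{-m/L}\ge(1-e^{-1})\min\{1,m/L\}$. ∎

For $d\ge2$, letting $N_1\to\infty$ with the other lengths fixed shows that this program admits no bound $\sum_if_i(N_i)$ with all $f_i\to0$.

## 6 Optimality of approximate compilation

Proposition 5.7 concerns unrolling only. Another compiler might reuse samples, stop adaptively or remove bias. We show that none of these improves the worst case asymptotically.

### 6.1 The minimax error

A *tower* of height $d$ with *base* $B$ is a program $S_1$, where $S_{d+1}=B$ and

$$S_i=\mathbf{let}\ z=\mathbf{stat}\big(t_i,\ \lambda x_i.\,\mathbf{let}\ y=S_{i+1}\ \mathbf{in}\ t_i'\big)\ \mathbf{in}\ t_i''.$$

The terms $B,t_i,t_i',t_i''$ belong to $\mathcal L_{\mathbf{stat}}$, contain no $\mathbf{stat}$, and may use all variables in scope. Fix functions $s_i:\mathbb N\to[0,1]$ with $s_i(0)=1$ and $s_i(n)\downarrow0$. Let $\mathcal T$ be the class of towers that satisfy Assumption 1 and have $r_i\le s_i$ for all $i$.

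An *implementation* is a randomized procedure that is given everything about a tower except $B$. It may draw fresh samples from $[\![B]\!]_\gamma$ at adaptively chosen environments $\gamma$, and it returns one value almost surely. All other computation is free. It has *budget* $T$ if its expected number of draws is at most $T$ on every tower in $\mathcal T$. Let $R(T)$ be the infimum, over such implementations, of the worst total variation error on $\mathcal T$.

Define

$$\psi_i(q)=\inf_{n\in\mathbb N}\{s_i(n)+nq\},\qquad\Psi=\psi_1\circ\dots\circ\psi_d,\qquad\Psi^*(T)=\sup_{p\ge0}\{\Psi(p)-pT\}.$$

Each $\psi_i$ is nondecreasing and tends to $\psi_i(0)=0$ at zero. It satisfies $\min\{q,1\}\le\psi_i(q)\le1$.

**Theorem 6.1 (Minimax error).** *For all $T\ge1$,*

$$\big(1-\Psi(1/T)\big)\,\Psi^*(T)\le R(T)\le\Psi^*(T).$$

*The upper bound holds already for unrolling with lengths drawn at random in advance. In particular, $R(T)=(1-o(1))\Psi^*(T)$ as $T\to\infty$.*

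**Corollary 6.2.** *Let $C_i\ge1$. As $T\to\infty$:*

1. *If $s_i(n)=\min\{1,C_i\rho_i^n\}$, then $\log(1/R(T))\sim\big(T\prod_i\log(1/\rho_i)\big)^{1/d}$.*
2. *If $s_i(n)=\min\{1,C_in^{-\alpha_i}\}$ with $\alpha_i>0$, then $R(T)=\Theta(T^{-1/\kappa})$, with $\kappa$ as in (1).*

The corollary is proved in Appendix A. For the theorem, we construct a chain that multiplies the probability $q$ of a rare input by about $\psi_i(q)/q$ while still converging at rate $s_i$. For an integer $c\ge1$, a *$(c,q)$-coin* is a term that returns $c$ with probability $q$ and $0$ otherwise.

**Lemma 6.3 (Amplification).** *Let $q\in(0,1)$ and let $g\ge1$ be real. There are terms $t_i,t_i',t_i''$, depending only on $q$ and $g$, with the following properties.*

1. *If $S_{i+1}$ is a $(c,q)$-coin, then $S_i$ is a $(c,1-(1-q)^g)$-coin, and $\eta_i(\gamma,n)\le q(g-n)_+$ for all $n\ge1$.*
2. *If $S_{i+1}$ always returns $0$, then so does $S_i$, and $\eta_i=0$.*

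*In both cases the chain converges to the same limit from every state.*

*Proof.* Put $m=\lfloor g\rfloor$ and $f=(1-(1-q)^{g-m})/q\in[0,1)$. The states are $\bot$ and the pairs $(c,a)$, where $c\ge1$ and the *age* $a$ lies in $\{0,\dots,m\}$. The chain starts at $\bot$. On input $y\ne0$, it moves to $(y,0)$. On input $0$, it moves as follows:

- from $(c,a)$ to $(c,a+1)$ if $a<m-1$;
- from $(c,m-1)$ to $(c,m)$ with probability $f$, and otherwise to $\bot$;
- from $(c,m)$ and from $\bot$ to $\bot$.

The term $t_i''$ maps $(c,a)$ to $c$ and $\bot$ to $0$.

From step $m+1$ on, the law of the state depends on neither the starting state nor the time. Part 2 is clear. In part 1, the limit gives $(c,a)$ mass $q(1-q)^a$ for $a<m$, and mass $fq(1-q)^m$ for $a=m$. These masses sum to

$$1-(1-q)^m(1-fq)=1-(1-q)^g.$$

For $n>m$ the distance from the limit is zero. At a time $1\le n\le m$, ages below $n$ have their limiting masses, and the other ages have none. Hence

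$$\eta_i(\gamma,n)=(1-q)^n-(1-q)^g\le(1-q)(g-n)\log\frac1{1-q}\le q(g-n).\qquad∎$$

*Proof of Theorem 6.1.*

*Upper bound.* Unrolling makes $M(N)=\prod_iN_i$ draws from $B$. By Theorem 5.2, its error is at most $E(N)=\sum_is_i(N_i)\prod_{j<i}N_j$. We have

$$E(N)+pM(N)=s_1(N_1)+N_1\Big(s_2(N_2)+N_2\big(\cdots(s_d(N_d)+N_dp)\big)\Big).$$

Minimizing from the inside gives $\inf_N\{E(N)+pM(N)\}=\Psi(p)$.

Let $\bar E(T)$ be the infimum of $\mathbb E\,E(N)$ over finitely supported random $N$ with $\mathbb E\,M(N)\le T$. Convexity of total variation gives $R(T)\le\bar E(T)$. The function $\bar E$ is finite, convex and nonincreasing on $[0,\infty)$, so it has a subgradient $-p\le0$ at $T$. For every $N$,

$$E(N)\ge\bar E(M(N))\ge\bar E(T)-p\,(M(N)-T).$$

Therefore $\bar E(T)\le\Psi(p)-pT\le\Psi^*(T)$.

*Lower bound.* There is nothing to prove if $\Psi^*(T)=0$. Otherwise, fix any $p$ with $\Psi(p)>pT$. Then $0<p<1/T$. Starting from $q_{d+1}=p_{d+1}=p$, define

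$$q_i=\psi_i(q_{i+1}),\qquad g_i=q_i/q_{i+1}\ge1,\qquad p_i=1-(1-p_{i+1})^{g_i}.$$

Bernoulli's inequality gives $p_i\le q_i$. Also $p_1=1-(1-p)^G$, where $G=\prod_ig_i=\Psi(p)/p>T$.

Build level $i$ by Lemma 6.3 with parameters $p_{i+1}$ and $g_i$. For $c\ge1$, let $P_c$ be the resulting tower whose base is a $(c,p)$-coin. Let $P_0$ have base $\mathbf{return}(0)$. Then $P_0\in\mathcal T$. Each $P_c$ is a $(c,p_1)$-coin, and it lies in $\mathcal T$ because, for $n\ge1$,

$$\eta_i(\gamma,n)\le q_{i+1}(g_i-n)_+=\big(\psi_i(q_{i+1})-nq_{i+1}\big)_+\le s_i(n).$$

These towers differ only in their bases.

Take an implementation with budget $T$. Let $D$ be its number of draws on $P_0$, and let $Y$ be its output. Run it on $P_c$ with the same internal randomness. The two runs agree if the first $D$ draws all return $0$. By Jensen's inequality, this has probability $\mathbb E(1-p)^D\ge(1-p)^T$. On $P_c$, the implementation therefore returns $c$ with probability at most

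$$\Pr(Y=c)+1-(1-p)^T.$$

The correct probability is $1-(1-p)^G$, and $\Pr(Y=c)\to0$ as $c\to\infty$. So the worst error is at least

$$\begin{aligned}
(1-p)^T-(1-p)^G&\ge(1-p)^G(G-T)\log\frac1{1-p}\\
&\ge(1-pG)\,p\,(G-T)\\
&=(1-\Psi(p))(\Psi(p)-pT).
\end{aligned}$$

Use $\Psi(p)\le\Psi(1/T)$ and take the supremum over $p$. ∎

**Remark 1.** The chains in the lower bound ignore their environments. Theorem 6.1 thus remains true for the smaller class defined by $\sup_\gamma\eta_i(\gamma,n)\le s_i(n)$.

### 6.2 Compilation without rates

The lengths above depend on the rates. Corollary 5.5 needs no rates, but takes $d$ limits. No computable scheme can take fewer, even if it reads the whole program.

**Theorem 6.4.** *For every $d\ge2$, there is a computable sequence $(P_z)_{z\in\mathbb N}$ of Boolean programs of depth $d$, with computable primitives, such that:*

1. *every chain is uniformly ergodic in every environment, with constants that depend on the environment;*
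2. *no uniformly computable reals $p(z,n_1,\dots,n_{d-1})$ satisfy, for all $z$,*
$$\lim_{n_1}\limsup_{n_2}\cdots\limsup_{n_{d-1}}\big|p(z,n_1,\dots,n_{d-1})-[\![P_z]\!](\{\mathrm{true}\})\big|=0.$$

*Proof.* Suppose that a term $t$ almost surely returns the truth value of a predicate $\varphi(\gamma,x)$, where $x\in\mathbb N$. Let $\nu(\{x\})=2^{-x-1}$. Consider the chain that starts at $0$ and, from $x$, proposes $x'\sim\nu$. It evaluates $t$ at $x$ and at $x'$, and moves to $x'$ unless $\varphi(\gamma,x)$ holds and $\varphi(\gamma,x')$ does not.

Let $W=\{x:\varphi(\gamma,x)\}$. If $W$ is empty, the chain reaches $\nu$ in one step. Otherwise $\nu(\cdot\mid W)$ is invariant, and $K(x,\cdot)\ge\nu(\cdot\cap W)$ for all $x$. The chain then converges to $\nu(\cdot\mid W)$ uniformly, at rate $1-\nu(W)$.

Applying $\mathbf{stat}$ and evaluating $t$ at the result therefore decides $\exists x\,\varphi(\gamma,x)$, and increases the depth by one. Negation gives universal quantifiers. For a $\Sigma^0_d$-complete set $H$, we obtain programs $P_z$ of depth $d$ that almost surely return the truth value of $z\in H$.

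Suppose that $p$ exists. Choose a decidable predicate $Q(z,n_1,\dots,n_{d-1})$ that holds when $p>3/4$ and fails when $p<1/4$. Write $\forall^\infty$ for "for all but finitely many" and $\exists^\infty$ for "for infinitely many". If $z\in H$, then $\forall^\infty n_1\cdots\forall^\infty n_{d-1}\,Q$. If $z\notin H$, the same holds for $\neg Q$. Since $\forall^\infty$ implies $\exists^\infty$,

$$z\in H\iff\exists^\infty n_1\,\forall^\infty n_2\,\exists^\infty n_3\cdots Q.$$

Expand $\exists^\infty$ as $\forall\exists$ and $\forall^\infty$ as $\exists\forall$. Merging adjacent quantifiers leaves $d$ blocks, the first of them universal. So $H$ is $\Pi^0_d$, which contradicts the strictness of the arithmetical hierarchy. ∎

For $d=2$, this shows that the constants in the theorem of [12] must be understood to be uniform in $\gamma$. Otherwise, unrolling with all $N_i=n$ need not converge.

## 7 Approximate compilation of normalization terms

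Let $P$ be a program of $\mathcal L_{\mathbf{norm}}$ without $\mathbf{stat}$, in which no $\mathbf{norm}$ fails in any environment. For a probabilistic term $v$, let $\hat v$ be the purely probabilistic term that makes the same random choices and returns a pair $(y,w)$. Here $y$ is the value of $v$, and $w$ is the product of the absolute scores met outside inner $\mathbf{norm}$ terms. Induction on $v$ gives

$$[\![v]\!]_\gamma(E)=\int\mathbf 1_E(y)\,w\,[\![\hat v]\!]_\gamma(dy,dw).$$

The compiler $\Phi$ works from the inside out. It replaces $\mathbf{norm}(v)$ by the first component of a $\mathbf{stat}$ term whose chain starts from $\hat v$. From $(y,w)$, the chain proposes $(y',w')$ from $\hat v$ and accepts if $\xi w\le w'$, where $\xi$ is uniform on $(0,1)$. This is the independence Metropolis–Hastings compiler of [12] with two small changes. We store only the value and the weight of a trace, and a state of weight zero accepts every proposal.

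For an occurrence $i=\mathbf{norm}(v_i)$, let $Z_i(\gamma)$ be the mass of $[\![v_i]\!]_\gamma$. Let $\lambda_i$ be the sub-probability law of its environment, defined by the clauses of Section 5.1 with each enclosing $\mathbf{norm}(v)$ read as $\hat v$. For $\alpha_i>0$, put

$$m_i=\iint\big(w/Z_i(\gamma)\big)^{1+\alpha_i}\,[\![\hat v_i]\!]_\gamma(dy,dw)\,\lambda_i(d\gamma).$$

A *normalization tower* is a program $S_1$ with $S_{d+1}=B$ and $S_i=\mathbf{norm}(\mathbf{let}\ y=S_{i+1}\ \mathbf{in}\ u_i)$. Here $B$ is purely probabilistic, and neither $B$ nor $u_i$ contains $\mathbf{norm}$ or $\mathbf{stat}$. Implementations and budgets are as in Section 6.1.

**Theorem 7.1 (Nested normalization).**

1. *If every copy of occurrence $i$ in $\Phi(P)$ is unrolled for $N_i\ge1$ steps, the distance from $[\![P]\!]$ is at most*
$$\sum_i3m_i\Big(\frac{2\alpha_i}{eN_i}\Big)^{\alpha_i}\prod_{j\text{ enclosing }i}(N_j+1).$$
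2. *Fix $\bar m\ge2$. Over non-failing normalization towers of height $d$ with all $m_i\le\bar m$, the minimax error with budget $T$ is $\Theta(T^{-1/\kappa})$, with $\kappa$ as in (1). Unrolling $\Phi(P)$ attains this order.*

Second moments correspond to $\alpha_i=1$, for which $\kappa=2^d-1$. The proof uses the following single-chain estimate. Its rate is due to Deligiannidis et al. [5]. We need a constant that is linear in the moment, so we give a proof in Appendix B.

**Lemma 7.2.** *Let $\pi$ have density $W$ with respect to a probability measure $Q$. Let $K$ propose $z\sim Q$ and accept it from $x$ when $\xi W(x)\le W(z)$. Then $\|K^n(x,\cdot)-\pi\|\to0$ for every $x$. For $\alpha>0$ and $n\ge1$,*

$$\|QK^n-\pi\|\le3\Big(\frac{2\alpha}{en}\Big)^\alpha\int W^{1+\alpha}\,dQ.$$

*Proof of Theorem 7.1.* By the first claim of Lemma 7.2 and induction on terms, $\Phi$ preserves semantics and $\Phi(P)$ satisfies Assumption 1.

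A copy of $i$ is specified by choosing, for each enclosing $j$, either the initial draw or the proposal. Proposals do not read the state of their chain. So, for each copy and each $k$, the original variables have law $\lambda_i$ under $\Lambda_{i,k}^{\Phi(P)}$. By Lemma 7.2, the rate of the copy is at most $3m_i(2\alpha_i/(en))^{\alpha_i}$. Summing the products in (4) over the copies gives $\prod_j(N_j+1)$, which proves part 1.

For the upper bound in part 2, take $\varepsilon\in(0,1)$ and

$$N_i=\Big\lceil\Big(\varepsilon^{-1}\prod_{j<i}N_j\Big)^{1/\alpha_i}\Big\rceil.$$

By part 1, the error is $O(\varepsilon)$. The quantities $M_i=\varepsilon^{-1}\prod_{j\le i}N_j$ satisfy $M_i\le2M_{i-1}^{1+1/\alpha_i}$. Hence the number of draws is $\prod_i(N_i+1)=O(\varepsilon^{-\kappa})$.

For the lower bound, let $T\ge1$, $\beta=1/(1+\kappa)$ and $o=(4T)^{-1/(1-\beta)}$. Let $B$ return true with odds $o$. Starting from $o_{d+1}=o$, define

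$$g_i=o_{i+1}^{-1/(1+\alpha_i)}\ge1,\qquad o_i=g_io_{i+1}=o_{i+1}^{\alpha_i/(1+\alpha_i)}.$$

Let $u_i$ score $g_i$ if $y$ is true and $1$ otherwise, and then return $y$. Then $S_i$ is true with odds $o_i$. Since $Z_i\ge1$, we have $m_i\le1+o_{i+1}g_i^{1+\alpha_i}=2$. As $o_1=o^\beta<1$, the tower returns true with probability at least $o^\beta/2$.

Replacing $B$ by $\mathbf{return}(\mathrm{false})$ gives a tower that has $m_i=1$ and always returns false. By the coupling in the proof of Theorem 6.1, the output laws of an implementation on these two towers are within $oT=o^\beta/4$ of each other. On one of them, its error is therefore at least $o^\beta/8=(4T)^{-1/\kappa}/8$. ∎

## 8 Summary and Discussion

Finite unrolling approximates every program whose $\mathbf{stat}$ terms do not fail, and its error is controlled by the exact chains alone. In general, the error of an inner chain is paid once for every call to it. Uniform ergodicity replaces the number of calls by a constant, and geometric ergodicity does not. The resulting cost is polylogarithmic in $1/\varepsilon$ for geometric rates. For a fixed polynomial rate, its exponent grows exponentially with the depth, and no implementation with sampling access to the base avoids this.

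Theorem 6.1 concerns classes defined by rates of convergence from the initial distribution. It does not determine the minimax error for smaller classes, such as towers of reversible chains or of uniformly ergodic chains with fixed constants. We leave these cases open.

## A Proof of Corollary 6.2

By Theorem 6.1, it suffices to estimate $\Psi^*$.

*Part 1.* Put $\theta_i=\log(1/\rho_i)$ and $\theta=\prod_i\theta_i$, and fix $\delta\in(0,1)$. As $q\to0$, the choice $n=\lceil\log(1/q)/\theta_i\rceil$ gives $\psi_i(q)\le(1+o(1))\,q\log(1/q)/\theta_i$. Conversely, if $n\le(1-\delta)\log(1/q)/\theta_i$, then $s_i(n)\ge q^{1-\delta}$. For larger $n$, we have $nq\ge(1-\delta)q\log(1/q)/\theta_i$. Since $\delta$ is arbitrary, $\psi_i(q)\sim q\log(1/q)/\theta_i$, and so

$$\Psi(p)\sim p\log^d(1/p)/\theta\qquad(p\to0).$$

Let $L=(\theta T)^{1/d}$ with $T$ large. For $e^{-(1-\delta)L}\le p\le1/T$, this estimate gives $\Psi(p)\le pT$. The same inequality holds for $p\ge1/T$, since $\Psi\le1$. Hence

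$$\Psi^*(T)\le\Psi\big(e^{-(1-\delta)L}\big)=e^{-(1-\delta+o(1))L}.$$

At $p=e^{-(1+\delta)L}$ we have $\Psi(p)/p-T\ge1$, so $\Psi^*(T)\ge e^{-(1+\delta)L}$. Now let $\delta\to0$.

*Part 2.* For $q\in(0,1]$, put $n_0=q^{-1/(1+\alpha_i)}$. The choice $n=\lceil n_0\rceil$ gives $\psi_i(q)\le(C_i+2)\,q^{\alpha_i/(1+\alpha_i)}$. Conversely, $nq\ge q^{\alpha_i/(1+\alpha_i)}$ for $n\ge n_0$, and $s_i(n)\ge q^{\alpha_i/(1+\alpha_i)}$ for $n<n_0$. Thus $\Psi(p)=\Theta(p^\beta)$ on $(0,1]$, with $\beta=1/(1+\kappa)$. Maximizing over $p$ gives $\Psi^*(T)=\Theta(T^{-\beta/(1-\beta)})=\Theta(T^{-1/\kappa})$. ∎

## B Proof of Lemma 7.2

The measure $\min\{W(x),W(z)\}\,Q(dx)\,Q(dz)$ is symmetric, so $\pi$ is invariant. Let $a(w)=\Pr(\xi w\le W(z))$ for $z\sim Q$. This function is positive and nonincreasing.

We use the classical common-draws coupling (see [5]), in which two copies of the chain share their proposals and their uniform variables. When the copy of larger weight accepts, both accept and they merge. Until then, that copy stays in place and keeps the larger weight. So the copies are unmerged after $n$ steps with probability at most $(1-a(w))^n$, where $w$ is the larger initial weight. Starting one copy at $x$ and the other from $\pi$, dominated convergence gives the first claim.

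For the second, assume that $m=\int W^{1+\alpha}\,dQ$ is finite. In a maximal coupling of $X\sim Q$ and $Y\sim\pi$, either $X=Y$ or $W(X)<1<W(Y)$. Therefore

$$\|QK^n-\pi\|\le\int e^{-n\,a(W)}\,d\pi.$$

Put $w_0=(2m)^{1/\alpha}$. For $w\ge w_0$,

$$a(w)=\frac1w\int\min\{w,W\}\,dQ\ge\frac{1-mw^{-\alpha}}{w}\ge\frac1{2w}.$$

By monotonicity, $a(w)\ge1/(2\max\{w,w_0\})$ for all $w$. The inequality $e^{-u}\le(\alpha/(eu))^\alpha$ for $u>0$ now gives

$$\|QK^n-\pi\|\le\Big(\frac{2\alpha}{en}\Big)^\alpha\int(W^\alpha+w_0^\alpha)\,d\pi=3m\Big(\frac{2\alpha}{en}\Big)^\alpha.\qquad∎$$
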